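# The Exact Order of Semidefinite KKT Relaxations for Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the semidefinite relaxation of the KKT conditions of a quadratic program must be lifted before no branching is needed. For every linearly constrained quadratic program in $n$ variables with a finite optimal value, Lasserre's relaxation of the KKT system is exact at order $n+1$. The order does not depend on the data or on the number of constraints, and no boundedness or nondegeneracy is assumed. A global maximizer can be recovered from any optimal solution of the relaxation. For every $n$ there is an instance on which order $n$ fails. If the constraints consist of the unit box and $p$ further inequalities, and the Hessian is $Q$, then order $3(\operatorname{rank}Q+p)+3$ is also exact, whatever the value of $n$.

**Keywords:** Nonconvex quadratic programming, KKT conditions, semidefinite programming, moment relaxations, finite convergence, copositive matrices.

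## 1 Introduction

We consider the quadratic program

$$f^*:=\max\Big\{f(x):=\tfrac12x^TQx+c^Tx\ :\ Ax\le b\Big\},\tag{QP}$$

where $x\in\mathbb R^n$, the matrix $Q$ is symmetric, and $A$ has rows $a_1^T,\dots,a_m^T$. Bounds on the variables are counted among the $m$ inequalities. We denote the feasible set by $P$ and make one assumption throughout.

**Assumption 1.1.** *$P$ is nonempty, and $f$ is bounded above on $P$.*

The maximum is then attained (Frank and Wolfe, 1956), and every maximizer satisfies the Karush-Kuhn-Tucker (KKT) conditions.

Burer and Vandenbussche (2005) solve (QP) over a polytope by combining two devices. They lift the KKT system once, in the manner of Lovász and Schrijver (1991), to obtain a semidefinite program (SDP). They then enforce complementarity by finite branching. In 0-1 programming, branching can be replaced by further lifting, and the amount required depends only on the number of variables (Lovász and Schrijver, 1991; Lasserre, 2002). We ask whether the same is true for continuous quadratic programs.

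There are reasons to doubt it. Bodirsky et al. (2022) showed that the cone of $5\times5$ copositive matrices has no semidefinite representation. Hence no semidefinite relaxation whose feasible set is independent of the objective is exact for all quadratics, even over a four-dimensional simplex. The hierarchy of Lasserre (2001) can also fail to converge finitely on a single instance (Laurent and Vargas, 2022). Adding the KKT conditions makes the feasible set depend on the objective, but at the first level this brings no gain. Burer and Chen (2011) proved this for Shor's relaxation over a box, and Yıldırım (2025) proved it for the SDP-RLT relaxation of (QP) whenever its value is attained.

At high levels the KKT conditions do help. Finite convergence of hierarchies with optimality conditions was established in various settings by Nie et al. (2006), Demmel et al. (2007) and Nie (2019), and for copositivity testing by Nie et al. (2018). These results give no explicit order. The explicit bounds that we know of require regularity. Those of Hua and Qu (2021) concern equations with finitely many solutions, none of them at infinity. Those of arXiv:2612.20930 depend on constants that measure the conditioning of the optimal solutions. In contrast, (QP) may have a continuum of degenerate KKT points. When $P$ is bounded, its KKT equations always have solutions at infinity, namely the recession directions of the multipliers found by Burer and Vandenbussche.

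We show that the worst-case order for (QP) is exactly $n+1$. Section 2 defines the relaxations and shows that two natural approaches to such a bound fail. Section 3 contains the main observation: multiplication by the objective acts as a triangular matrix on products of multipliers of linearly independent constraints. Section 4 uses this matrix to prove exactness at order $n+1$ and to recover a maximizer. It also shows that order $n$ can fail.

Section 5 treats the unit box with $p$ additional inequalities and proves exactness at order $3(\operatorname{rank}Q+p)+3$. For fixed rank and fixed $p$, one SDP of polynomial size therefore has value $f^*$. The box case with fixed rank was known to be solvable in polynomial time by enumerating the faces of a zonotope (Hladík et al., 2021).

We use several known ideas. Splitting a certificate according to critical values, and taking square roots by truncated power series, comes from the finite convergence proofs cited above. The lower bound adapts a 0-1 example of Kurpisz et al. (2017). The degree reduction in Section 5 is modeled on the circuit relations of Varchenko and Gelfand (1987).

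### 1.1 Terminology and Notation

We write $e$ for the vector of ones, $s_i:=b_i-a_i^Tx$ for the slacks, and $y\in\mathbb R^m$ for the multipliers. For an index set $J$, we put $y_J:=\prod_{j\in J}y_j$, with $y_\emptyset=1$, and define $x_J$ likewise. Let

$$V:=\{(x,y):A^Ty=Qx+c\},$$

$$S:=\{(x,y)\in V:\ s\ge0,\ y\ge0,\ y_is_i=0\ \text{ for all }i\}.$$

Thus $S$ is the set of KKT points. Polynomials in $(x,y)$ are always regarded as functions on the affine space $V$, and their degrees are measured in affine coordinates on $V$. We define

$$\mathcal I_D:=\Big\{\sum_i y_is_ih_i\ :\ \deg h_i\le D-2\Big\},$$

with $\mathcal I_D=\{0\}$ for $D<2$. Multiplication by a polynomial of degree $k$ maps $\mathcal I_D$ into $\mathcal I_{D+k}$.

## 2 Issues in Lifting the KKT Conditions

Lasserre's relaxation of order $d\ge1$ of the KKT system has as its variable a linear functional $L$ on the polynomials of degree at most $2d$:

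$$\begin{aligned}v_d:=\sup\ \ &L(f)\\ \text{s.t.}\ \ &L(1)=1,\qquad L=0\ \text{ on }\mathcal I_{2d}\\ &L(h^2)\ge0&&\deg h\le d\\ &L(s_ih^2)\ge0,\quad L(y_ih^2)\ge0&&\deg h\le d-1,\ \ i=1,\dots,m.\end{aligned}\tag{SDP$^d$}$$

This is an SDP of size $(n+m)^{O(d)}$. Evaluation at a point of $S$ is feasible, so $v_1\ge v_2\ge\dots\ge f^*$. One may also impose products of the inequalities, as Burer and Vandenbussche do at order one. This can only tighten the relaxation, so our exactness results cover that variant too.

Define the linear function $\varphi:=\frac12(c^Tx+b^Ty)$. The first identity below is the linearization of Giannessi and Tomasin (1973).

**Proposition 2.1.** *For all $(x,y),(x',y')\in V$, with slacks $s$ and $s'$,*

$$\varphi(x,y)-f(x)=\tfrac12y^Ts,\qquad \varphi(x,y)-\varphi(x',y')=\tfrac12\big(y^Ts'-y'^Ts\big).\tag{1}$$

*Proof.* We have $y^Ts'=b^Ty-x^TQx'-c^Tx'$. Taking $x'=x$ gives the first identity. Exchanging the two points and subtracting gives the second, because $Q$ is symmetric. □

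For 0-1 programs, linear lifting is enough for exactness. Here no bound in terms of $n$ is possible without semidefiniteness.

**Proposition 2.2.** *For every $D\ge2$ there are an instance of (QP) with $n=2$ and a functional $L$ with the following properties: $L(1)=1$, $L$ vanishes on $\mathcal I_D$, $L$ is nonnegative on every product of at most $D$ slacks and multipliers, and $L(f)>f^*$.*

*Proof.* Let $P$ be a regular polygon with more than $2D$ vertices on the unit circle, and let $f=\|x\|^2/2$. Each vertex is a KKT point, and so is the origin, with $y=0$. Let $L$ be $1+\varepsilon$ times the average over the vertices, minus $\varepsilon$ times evaluation at the origin.

A product containing a multiplier vanishes at the origin. A product of at most $D$ slacks is positive at some vertex. There are finitely many products, so $L$ is nonnegative on all of them for small $\varepsilon>0$. Finally, $L(f)=(1+\varepsilon)/2>f^*$. □

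### 2.1 The convex hull of the KKT points

The 0-1 proofs also show that lifting produces the convex hull of the feasible points. Burer and Vandenbussche showed that $\operatorname{conv}(S)$ is a polyhedron when $P$ is a full-dimensional polytope, so one might hope to reach it in the same way. This is not possible.

**Proposition 2.3.** *There is an instance of (QP) over a three-dimensional polytope such that, for every $d$, some feasible $L$ for (SDP$^d$) has $(L(x),L(y))\notin\operatorname{conv}(S)$.*

*Proof.* Let $f=-x_1x_2$, and let $P$ be given by

$$x\ge0,\qquad x_1,x_2\le1,\qquad 2x_3\le1+x_1,\qquad 2x_3\le1+x_2.$$

If $x\in P$ and $x_3>1/2$, then $x_1x_2>0$ and $-x$ is a feasible ascent direction. Hence $x_3\le1/2$ on $S$.

Embed $\mathbb R^3$ in $V$ by giving the constraints $x_1\ge0$ and $x_2\ge0$ the multipliers $x_2$ and $x_1$, and all other constraints the multiplier zero. Put $\bar x:=(0,0,1/2)$. Let $\nu$ be length measure on the three segments of length $1/4$ that leave $\bar x$ in the directions $e_1$, $e_2$ and $-e_3$. These segments lie in $S$.

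Let $\partial h$ be the derivative of $h$ at $\bar x$ in the direction $(1,1,1/2)$. It is determined by the restriction of $h$ to the segments. So there is a constant $K$ with $(\partial h)^2\le K\int h^2d\nu$ whenever $\deg h\le d$. For small $\eta>0$, define

$$L(h):=h(\bar x)+\eta\,\partial h+8K\eta^2\int h\,d\nu .$$

This functional vanishes on multiples of $x_1x_2$, and hence on $\mathcal I_{2d}$.

Let $w$ be a slack, a multiplier, or the constant 1. If $w(\bar x)=0$, then $\partial w\ge0$, and so $L(wh^2)\ge0$. Otherwise $1/4\le w\le1$ on the segments. For small $\eta$ we then have

$$L(wh^2)\ge w(\bar x)\Big(\tfrac12h(\bar x)^2+2\eta\, h(\bar x)\,\partial h\Big)+2\eta^2(\partial h)^2\ge0 .$$

Thus $L/L(1)$ is feasible, while $L(x_3-1/2)=\eta/2-O(\eta^2)>0$. □

A proof of exactness must therefore use something special about the objective $\varphi$. We will use the second identity in (1).

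## 3 Representing the Objective by a Triangular Matrix

Call $J\subseteq\{1,\dots,m\}$ *independent* if the vectors $a_i$, $i\in J$, are linearly independent. In that case $|J|\le n$. For such $J$, let

$$E(J):=\{j:\ a_j\notin\operatorname{span}\{a_i:i\in J\}\}.$$

If $j\notin E(J)$, then $s_j=\kappa_j+\sum_{i\in J}\gamma_is_i$ for some constants $\kappa_j=\kappa_j(J)$ and $\gamma_i$. Multiplying by $y_jy_J$ gives

$$\kappa_j(J)\,y_jy_J\in\mathcal I_{|J|+2}\qquad\text{for all } j\notin E(J).\tag{2}$$

Call an independent set $J$ *regular* if some $(x^J,y^J)\in V$, with slacks $s^J$, has $s_i^J=0$ for $i\in J$ and $y^J_j=0$ for $j\notin J$. No sign conditions are imposed. We fix one such point and put $\varphi_J:=\varphi(x^J,y^J)=f(x^J)$. Every independent set of size $n$ is regular.

**Proposition 3.1.** *Let $J$ be independent.*

*(a) If $J$ is regular, then*

$$\varphi\,y_J-\varphi_J\,y_J-\tfrac12\sum_{j\in E(J)}s_j^J\,y_{J\cup\{j\}}\in\mathcal I_{|J|+2}.$$

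*(b) If $J$ is not regular, then there are numbers $\beta_j^J$ such that*

$$y_J-\sum_{j\in E(J)}\beta_j^J\,y_{J\cup\{j\}}\in\mathcal I_{|J|+1}.$$

*Proof.* (a) By (1),

$$2(\varphi-\varphi_J)=\sum_{j\notin J}s_j^Jy_j-\sum_{i\in J}y_i^Js_i.$$

Multiply by $y_J$. The second sum then lies in $\mathcal I_{|J|+1}$. For $j\notin E(J)$ we have $s_j^J=\kappa_j(J)$, so (2) accounts for those terms of the first sum.

(b) Let $Z$ be the orthogonal complement of $\{a_i:i\in J\}$, and let $X:=\{x:s_i=0\text{ for }i\in J\}$. The projections of $Qx+c$ onto $Z$, for $x\in X$, form an affine subspace. It misses the origin because $J$ is not regular. Hence some $\omega\in Z$ satisfies $\omega^T(Qx+c)=1$ on $X$.

It follows that $1-\omega^T(Qx+c)$ is a linear combination of the $s_i$, $i\in J$. On $V$ we also have $\omega^T(Qx+c)=\sum_{j\in E(J)}(a_j^T\omega)y_j$. Multiply by $y_J$ and take $\beta_j^J:=a_j^T\omega$. □

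Let $\mathcal U$ be the real vector space with one basis vector $\mathbf e_J$ for each regular set $J$. For $u=\sum_Ju_J\mathbf e_J$, put

$$[u]:=\sum_Ju_J\,y_J,$$

a polynomial of degree at most $n$. For independent sets that are not regular, define

$$\mathbf e_J:=\sum_{j\in E(J)}\beta_j^J\,\mathbf e_{J\cup\{j\}}$$

by downward recursion on $|J|$. Such sets have size at most $n-1$, so Proposition 3.1(b) gives

$$y_J-[\mathbf e_J]\in\mathcal I_n\qquad\text{for every independent }J.\tag{3}$$

Each $\mathbf e_J$ is a combination of basis vectors $\mathbf e_K$ with $K\supseteq J$.

Now define a linear map $\Phi:\mathcal U\to\mathcal U$ by

$$\Phi\,\mathbf e_J:=\varphi_J\,\mathbf e_J+\tfrac12\sum_{j\in E(J)}s_j^J\,\mathbf e_{J\cup\{j\}}\qquad\text{for regular }J.$$

This map is triangular with respect to inclusion, so its eigenvalues are the real numbers $\varphi_J$. It need not be diagonalizable. In the rest of this section and in Section 4, the symbol $\equiv$ denotes congruence modulo $\mathcal I_{2n+2}$.

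**Proposition 3.2.** *For all $u,v\in\mathcal U$, every affine function $\theta$ on $V$, and every univariate polynomial $\psi$,*

$$\varphi\,[u][v]\equiv[\Phi u][v],\tag{4}$$

$$\theta\,[\psi(\Phi)u]\,[v]\equiv\theta\,[u]\,[\psi(\Phi)v].\tag{5}$$

*Proof.* For regular $J$, let $R_J:=\varphi y_J-[\Phi\mathbf e_J]$. By Proposition 3.1(a) and (3), we have $R_J\in\mathcal I_{n+2}$, and $R_J\in\mathcal I_{n+1}$ if $|J|<n$. This proves (4).

For (5), it suffices by linearity and iteration to take $\psi(\Phi)=\Phi$, $u=\mathbf e_J$ and $v=\mathbf e_K$, with $J$ and $K$ regular. The difference of the two sides is $\theta(y_JR_K-R_Jy_K)$. Both terms lie in $\mathcal I_{2n+2}$ unless $|J|=|K|=n$.

In that last case the difference equals $(\varphi_J-\varphi_K)\,\theta\, y_Jy_K$. If $x^J=x^K$, it is zero. Otherwise some $k\in K$ has $s_k^J\ne0$. Then $y_ky_J\in\mathcal I_{n+2}$ by (2). The remaining factor $\theta y_{K\setminus\{k\}}$ has degree at most $n$, which completes the proof. □

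The degree of $\psi$ in (5) is unrestricted. We can therefore separate exponentially many critical values of $f$ while staying within degree $2n+2$. The next proposition identifies the products that will arise when we do so.

**Proposition 3.3.** *Let $J$ be regular, and let $u=\psi(\Phi)\mathbf e_J$. Then:*

*(a) $s_i[u]^2\equiv0$ for $i\in J$;*

*(b) $y_j[u]^2\equiv0$ for $j\notin E(J)$ with $\kappa_j(J)\neq0$;*

*(c) $y_j[u]^2\equiv[\psi(\Phi)\mathbf e_{J\cup\{j\}}]\,[u]$ for $j\in E(J)$.*

*Proof.* By triangularity, $[u]$ is a combination of monomials $y_K$ with $K\supseteq J$ and $|K|\le n$. This gives (a), and together with (2) it gives (b). For (c), apply (5), then (3), and then (5) again:

$$y_j[\psi(\Phi)\mathbf e_J][u]\equiv y_jy_J[\psi(\Phi)u]\equiv[\mathbf e_{J\cup\{j\}}][\psi(\Phi)u]\equiv[\psi(\Phi)\mathbf e_{J\cup\{j\}}][u].\qquad\square$$

## 4 Exactness at Order $n+1$

Let $\mathcal C$ be the convex cone generated by $\mathcal I_{2n+2}$ and the polynomials $[u]^2$ and $s_i[u]^2$, for $u\in\mathcal U$ and $i=1,\dots,m$. Every feasible $L$ for (SDP$^{n+1}$) is nonnegative on $\mathcal C$. Define

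$$\mathcal Z:=\{u\in\mathcal U:\ -[u]^2\in\mathcal C\}.$$

This is a linear subspace, since $-[u+v]^2=[u-v]^2-2[u]^2-2[v]^2$.

For an eigenvalue $\lambda$ of $\Phi$, let $\Pi_\lambda$ be the projection onto its generalized eigenspace along the other generalized eigenspaces. Each $\Pi_\lambda$ is a real polynomial in $\Phi$, and the $\Pi_\lambda$ sum to the identity.

For regular $J$, let $F(J)$ consist of $E(J)$ and all $j\notin E(J)$ with $\kappa_j(J)\ne0$. Consider the following linear system on $V$:

$$s\ge0,\qquad s_i=0\ \ (i\in J),\qquad y_j=0\ \ (j\in F(J)),\qquad\varphi=\lambda.\tag{6}$$

A solution has $s_j=0$ for all $j\notin F(J)$, and hence $y^Ts=0$. By (1), it gives a point $x\in P$ with $f(x)=\lambda$.

**Proposition 4.1.** *If $\lambda>f^*$, then $\Pi_\lambda\mathcal U\subseteq\mathcal Z$.*

*Proof.* We show that $u:=(\Phi-\lambda)^k\Pi_\lambda\mathbf e_J$ lies in $\mathcal Z$ for every regular $J$ and every $k\ge0$. We use downward induction on $|J|$ and, for fixed $J$, downward induction on $k$. For large $k$ we have $u=0$.

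Since $\lambda>f^*$, system (6) is infeasible. By Farkas' lemma, there is an identity on $V$ of the form

$$-1=\sum_{i=1}^m\alpha_is_i+\sum_{i\in J}\gamma_is_i+\sum_{j\in F(J)}\delta_jy_j+\eta(\varphi-\lambda),\qquad\alpha\ge0.$$

Multiply it by $[u]^2$. Proposition 3.3 and (4) give

$$-[u]^2\equiv\sum_i\alpha_is_i[u]^2+[z][u],$$

where

$$z:=\sum_{j\in E(J)}\delta_j(\Phi-\lambda)^k\Pi_\lambda\mathbf e_{J\cup\{j\}}+\eta(\Phi-\lambda)u.$$

The two induction hypotheses show that $z\in\mathcal Z$. Adding $\frac12[u]^2$ to both sides, we obtain

$$-\tfrac12[u]^2\equiv\sum_i\alpha_is_i[u]^2+\tfrac12[u+z]^2-\tfrac12[z]^2\in\mathcal C .$$

Hence $u\in\mathcal Z$. □

**Theorem 4.2.** *Under Assumption 1.1, for every $t>f^*$ there is an identity on $V$,*

$$t-f=\sigma_0+\sum_{i=1}^m\sigma_is_i+\sum_{i=1}^mh_i\,y_is_i,\tag{7}$$

*in which $\deg h_i\le2n$ and each $\sigma_i$ is a sum of squares of multilinear polynomials in $y$ of degree at most $n$. Consequently, $v_d=f^*$ for all $d\ge n+1$.*

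*Proof.* We must show that $t-f\in\mathcal C$. Write $\mathbf e:=\mathbf e_\emptyset$. By (1), (3) and (4),

$$t-f\equiv(t-\varphi)[\mathbf e]^2\equiv\sum_\lambda[(t-\Phi)\Pi_\lambda\mathbf e]\,[\mathbf e].$$

We show that each term lies in $\mathcal C$.

Suppose first that $\lambda\le f^*$, so that $\lambda<t$. The map $\Phi-\lambda$ is nilpotent on $\Pi_\lambda\mathcal U$. Take a sufficiently long Taylor polynomial of $\tau\mapsto\sqrt{t-\tau}$ at $\lambda$, evaluate it at $\Phi$, and multiply by $\Pi_\lambda$. This gives a polynomial $\psi$ with $\psi(\Phi)^2=(t-\Phi)\Pi_\lambda$. By (5), the term is congruent to $[\psi(\Phi)\mathbf e]^2$.

Suppose next that $\lambda>f^*$. By (5), the term is congruent to $[u][v]$, where $u=(t-\Phi)\Pi_\lambda\mathbf e$ and $v=\Pi_\lambda\mathbf e$. Both vectors lie in $\mathcal Z$ by Proposition 4.1. Hence

$$[u][v]=\tfrac14[u+v]^2-\tfrac14[u-v]^2\in\mathcal C.$$

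This proves (7). Applying a feasible $L$ to (7) gives $L(f)\le t$ for every $t>f^*$. □

The certificate does not use the constraints $y\ge0$. Over the simplex it gives a characterization of copositivity with a degree bound that is linear in the size of the matrix.

**Corollary 4.3.** *Let $M$ be a symmetric $n\times n$ matrix with $n\ge2$. Put $y:=Mx-\mu e$, where $\mu$ is a scalar variable. Then $M$ is copositive if and only if, for every $\varepsilon>0$, there is an identity*

$$x^TMx+\varepsilon=\sigma_0+\sum_i\sigma_ix_i+\sum_ih_i\,x_iy_i\qquad\text{on }\{(x,\mu):e^Tx=1\},$$

*in which the $\sigma_i$ are sums of squares and all $\sigma_i$ and $h_i$ have degree at most $2n-2$.*

*Proof.* For necessity, apply Theorem 4.2 to the maximization of $-x^TMx/2$ over the standard simplex, which has dimension $n-1$. For sufficiency, evaluate the identity at a minimizer of $x^TMx$ over the simplex, with $\mu=x^TMx$. □

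Substituting $\mu=x^TMx$ gives a certificate in $x$ alone whose terms have degree at most $4n$. This is the form used by Nie et al. (2018).

### 4.1 Recovering a maximizer

Solutions are usually extracted from moment relaxations by means of a rank condition, which may fail when there are infinitely many maximizers. No such condition is needed here.

**Proposition 4.4.** *Let $L$ be feasible for (SDP$^{n+1}$). There are a regular set $J$ and an eigenvalue $\lambda\ge L(f)$ such that $u:=\Pi_\lambda\mathbf e_J$ has $L([u]^2)>0$ and*

$$(\bar x,\bar y):=\frac{\big(L(x[u]^2),\ L(y[u]^2)\big)}{L([u]^2)}$$

*is a KKT point with $f(\bar x)=\lambda$. If $L$ is optimal, then $\bar x$ is a global maximizer.*

*Proof.* The form $\langle u,v\rangle:=L([u][v])$ on $\mathcal U$ is positive semidefinite, and $\Phi$ is symmetric for it by (5). So $\Phi$ induces a self-adjoint map on the quotient by the kernel of the form. That map is diagonalizable, and therefore $(\Phi-\lambda)\Pi_\lambda\mathcal U$ lies in the kernel for each $\lambda$.

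It follows that $L(f)=\langle\Phi\mathbf e_\emptyset,\mathbf e_\emptyset\rangle$ is a convex combination of the eigenvalues, with weights $\langle\Pi_\lambda\mathbf e_\emptyset,\Pi_\lambda\mathbf e_\emptyset\rangle$. Choose $\lambda\ge L(f)$ of positive weight. Then choose a regular set $J$ of largest size for which $u=\Pi_\lambda\mathbf e_J$ is outside the kernel.

The point $(\bar x,\bar y)$ lies in $V$, and its slacks and multipliers are nonnegative. By Proposition 3.3, the maximality of $J$, and (4), it solves (6). □

### 4.2 The order cannot be lowered

**Theorem 4.5.** *For every $n\ge1$ and $\varepsilon\in(0,1)$, there is an instance of (QP) with $f^*=-1$ and $v_n\ge-\varepsilon$. Its feasible set is the unit box cut by one inequality and has an interior point, and its matrix $Q$ is positive definite.*

*More generally, let $k\ge1$, and strengthen (SDP$^d$) by requiring $L(wh^2)\ge0$ for every product $w$ of at most $k$ distinct slacks and multipliers, where a product of $j$ factors is paired with all $h$ such that $j+2\deg h\le2d$. On the same instance, the value is still at least $-\varepsilon$ whenever $2d\le2n+1-k$.*

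*Proof.* Put $\eta:=\varepsilon/n$, $\delta:=\eta/(2\cdot4^n)$ and $\Lambda:=2/\delta$. Consider

$$\max\Big\{-\sum_i\big(x_i+\Lambda x_i(1-x_i)\big)\ :\ 0\le x\le e,\ \ s_0:=e^Tx-\delta\ge0\Big\}.$$

If some $x_i\ge1/2$, the $i$-th summand is at least 1. Otherwise the sum is at least $\Lambda\delta/2=1$. The unit vectors attain this value, so $f^*=-1$.

Embed $\mathbb R^n$ affinely in $V$ by assigning the multiplier $(\Lambda-1)x_i$ to $x_i\le1$, the multiplier $(\Lambda+1)(1-x_i)$ to $x_i\ge0$, and the multiplier zero to $s_0\ge0$. Every point of $\{0,1\}^n$ then satisfies all KKT conditions, except that $s_0=-\delta$ at the origin.

Let $L$ be expectation under the distribution that gives mass $1-\eta$ to the origin and spreads mass $\eta$ evenly over the other vertices. Then $L(f)\ge-\eta n=-\varepsilon$. We only need to check the constraints $L(wh^2)\ge0$ in which $w$ is negative at the origin.

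Such a $w$ is a positive multiple of $s_0$ times $j\le k-1$ factors of the form $1-x_i$. On the vertices, those factors multiply to the indicator function of a subcube $H$ that contains the origin and has dimension at least $n-j$. Moreover,

$$2\deg h\le2d-1-j\le2n-k-j<2(n-j).$$

Hence $\deg h<\dim H$, and so $\sum_{v\in H}(-1)^{e^Tv}h(v)=0$. The Cauchy-Schwarz inequality gives $h(0)^2\le2^n\sum_{v\in H\setminus\{0\}}h(v)^2$. Since $s_0\ge1/2$ at the nonzero vertices, $L(wh^2)$ is at least a positive multiple of

$$\Big(\frac{\eta}{2\cdot2^n}-\delta\,2^n\Big)\sum_{v\in H\setminus\{0\}}h(v)^2=0 .$$

The first statement is the case $k=1$, $d=n$. □

## 5 Specialization to Box Constraints and Low Rank

In this section we assume that

$$P=\{x:\ 0\le x\le e,\ \ Gx\le\beta\}\ne\emptyset,$$

where $G$ has $p\ge0$ rows, and we put $r:=\operatorname{rank}Q+p$.

**Theorem 5.1.** *For this form of $P$, we have $v_d=f^*$ for all $d\ge3r+3$.*

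There are at least $2^n$ regular sets even when $r$ is small. We will use the signs of the multipliers to find a smaller space that is invariant under multiplication by $f$.

Write $y^+$, $y^-$ and $\pi$ for the multipliers of $x\le e$, $x\ge0$ and $Gx\le\beta$. Define affine functions $\xi_i$ and $g_i$ on $V$ by

$$\xi_i:=x_i,\qquad g_i:=y_i^+-y_i^-=(Qx+c-G^T\pi)_i\qquad(1\le i\le n),$$

$$\xi_{n+k}:=(\beta-Gx)_k,\qquad g_{n+k}:=\pi_k\qquad(1\le k\le p).$$

Modulo constants, the $g_i$ span a space of dimension at most $r$.

Fix $d=3r+3$ and a feasible $L$. Call a polynomial $h$ *null* if $\deg h\le d$ and $L(h^2)=0$. By the Cauchy-Schwarz inequality, this implies $L(hq)=0$ whenever $\deg q\le d$. The null polynomials form a linear space $\mathcal N$ containing $\mathcal I_d$. We repeatedly use the standard fact that

$$h\in\mathcal N\ \text{ and }\ \deg(hq)\le d-1\quad\Longrightarrow\quad hq\in\mathcal N.\tag{8}$$

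For affine $q$ it follows from $L((hq)^2)=L(h\cdot hq^2)$. The general case follows by multiplying by one variable at a time.

### 5.1 An invariant space of low degree

For $I\subseteq\{1,\dots,n+p\}$, let $\mathcal G_I:=\operatorname{span}\{g_i:i\in I\}$ and $\rho(I):=\dim\mathcal G_I$. Call $I$ a *flat* if $1\notin\mathcal G_I$ and $I$ contains every $i$ with $g_i\in\mathcal G_I$. Call $B\subseteq\{1,\dots,n\}$ *$I$-free* if the $g_j$, $j\in B$, are linearly independent modulo $\mathcal G_I+\mathbb R$. For a flat $I$ this implies $\rho(I)+|B|\le r$.

For a flat $I$, let $T_I$ be the span of all products $h\,x_B$ such that

$$B\text{ is }I\text{-free},\qquad\deg h\le3\rho(I),\qquad g_ih\in\mathcal N\ \text{ for all }i\in I.\tag{9}$$

Define $T_I^-$ in the same way, but with $\deg h\le3\rho(I)-1$. Summing over flats $I'$, put

$$D_I:=\sum_{I'\supsetneq I}T_{I'},\qquad D_I^-:=\sum_{I'\supsetneq I}T^-_{I'},\qquad U_I:=T_I+D_I.$$

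All these polynomials have degree at most $3r$. By (8), we have $g_iU_I\subseteq\mathcal N$ for $i\in I$, and $\theta D_I^-\subseteq D_I$ for every affine $\theta$.

**Proposition 5.2.** *If $I$ is a flat and $j\notin I$, then $\xi_jT_I\subseteq T_I+D_I^-+\mathcal N$.*

*Proof.* Let $h\,x_B$ satisfy (9), and write $\rho=\rho(I)$. There are four cases.

*Case 1: $j>n$.* Put $h':=h\xi_j$. By complementarity, $g_jh'$ is null. If $g_j\in\mathcal G_I+\mathbb R$, then $g_j$ is a nonzero constant modulo $\mathcal G_I$. In that case $h'$ and $h'x_B$ are null.

Otherwise $I\cup\{j\}$ generates a flat $I'$ with $\rho(I')=\rho+1$. Deleting at most one index makes $B$ an $I'$-free set. We move the corresponding factor of $x_B$ into $h'$, whose degree is then at most $3\rho+2$. The product therefore lies in $T_{I'}^-$.

*Case 2: $j\in B$.* We have

$$x_jh\,x_B=h\,x_B-h'x_{B\setminus\{j\}},\qquad h':=h\,x_j(1-x_j).$$

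By complementarity, $g_jh'$ is null. The flat $I'$ generated by $I\cup\{j\}$ has $\rho(I')=\rho+1$, and $B\setminus\{j\}$ is $I'$-free. Hence $h'x_{B\setminus\{j\}}\in T_{I'}^-$.

*Case 3: $j\le n$, $j\notin B$, and $B\cup\{j\}$ is $I$-free.* Then $x_jh\,x_B\in T_I$.

*Case 4: $j\le n$, $j\notin B$, and $B\cup\{j\}$ is not $I$-free.* There is a relation, unique up to scaling, of the form

$$\kappa+\sum_{i\in C}\gamma_ig_i\in\mathcal G_I,\qquad j\in C\subseteq B\cup\{j\},\qquad\gamma_i\ne0.$$

We choose its sign so that $\kappa\ge0$, and put

$$h':=h\prod_{i\in C:\,\gamma_i>0}x_i\prod_{i\in C:\,\gamma_i<0}(1-x_i).$$

Then $\deg h'\le3\rho+|C|\le3r+1$. Every subset of $B\cup\{j\}$ that omits an element of $C$ is $I$-free. Expanding the product therefore shows that

$$x_jh\,x_B\in\pm h'x_{B\setminus C}+T_I.\tag{10}$$

Let $w_i:=y_i^+$ if $\gamma_i>0$, and $w_i:=y_i^-$ if $\gamma_i<0$. By complementarity, $(\gamma_ig_i-|\gamma_i|w_i)h'$ is null. Hence $(\kappa+\sum_i|\gamma_i|w_i)h'$ is null. For every affine $\theta$, it follows that

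$$\kappa\,L(\theta^2h'^2)+\sum_{i\in C}|\gamma_i|\,L(w_i\theta^2h'^2)=0.$$

Each term is nonnegative because $\deg(\theta h')\le d-1$. So each term is zero.

If $\kappa>0$, then $h'$ is null, and (8) and (10) finish the argument.

If $\kappa=0$, we compare the choices $\theta=1+w_i$ and $\theta=1-w_i$ to obtain $L(w_i^2h'^2)=0$. Thus $g_ih'$ is null for all $i\in C$. Also $|C|\ge2$, because $g_j\notin\mathcal G_I$. The set $I\cup C$ generates a flat $I'$ with $\rho(I')=\rho+|C|-1$, and $B\setminus C$ is $I'$-free. Since $3\rho+|C|\le3\rho(I')-1$, we conclude that $h'x_{B\setminus C}\in T^-_{I'}$. □

**Proposition 5.3.** *For every flat $I$, there are a polynomial $q_I$ of degree at most two and affine functions $\theta_i$ such that*

$$f=q_I\big((\xi_j)_{j\notin I}\big)+\sum_{i\in I}\theta_ig_i.\tag{11}$$

*Moreover, $fU_I\subseteq U_I+\mathcal N$.*

*Proof.* On $V$, the differential of $f$ is

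$$df=\sum_{i\le n}g_i\,d\xi_i-\sum_{i>n}g_i\,d\xi_i.$$

Consider the nonempty affine subspace on which $g_i=0$ for all $i\in I$. There $f$ is constant along the fibers of the affine map $(\xi_j)_{j\notin I}$. It therefore agrees on this subspace with a polynomial $q_I$ of degree at most two in those functions. The difference $f-q_I$ vanishes on the subspace, which gives (11).

For $j,k\notin I$, Proposition 5.2 and (8) give

$$\xi_k\xi_jT_I\subseteq\xi_kT_I+\xi_kD_I^-+\mathcal N\subseteq U_I+\mathcal N.$$

Here (8) applies because all degrees are at most $3r+2=d-1$. For the same reason, $\theta_ig_iT_I\subseteq\mathcal N$ for $i\in I$. Thus $fT_I\subseteq U_I+\mathcal N$. Applying this to all flats containing $I$ proves the claim. □

### 5.2 Correctness of the relaxation

*Proof of Theorem 5.1.* By Proposition 5.3, multiplication by $f$ is a self-adjoint map on each $U_I$ modulo null polynomials, for the inner product $L(uv)$. The constant 1 lies in $U_{I_0}$, where $I_0:=\{i:g_i=0\text{ on }V\}$ is the smallest flat. So some eigenvalue $\lambda$ on $U_{I_0}$ is at least $L(f)$. We show that $\lambda\le f^*$.

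Choose a maximal flat $I$ for which $\lambda$ is an eigenvalue on $U_I$. Let

$$W:=\{u\in U_I:(f-\lambda)u\in\mathcal N\},$$

and let $W'$ be the span of the null polynomials in $U_I$ and the eigenvectors with other eigenvalues. Then $U_I=W+W'$. The space $D_I$ is the sum of the spaces $U_{I'}$ with $I'\supsetneq I$, so maximality gives $D_I\subseteq W'$.

Let $u\in W$, let $u'$ be an eigenvector with eigenvalue $\lambda'\ne\lambda$, and let $\deg q\le2$. Then

$$(\lambda-\lambda')L(quu')=L\big(qu\,(f-\lambda')u'\big)-L\big(qu'\,(f-\lambda)u\big)=0.$$

Hence

$$L(quu')=0\qquad\text{for all }u\in W,\ u'\in W',\ \deg q\le2.\tag{12}$$

We claim that $\xi_jW\subseteq W+\mathcal N$ for $j\notin I$. Write $u\in W$ as $u=u_1+u_2$, with $u_1\in T_I$ and $u_2\in D_I$. By Proposition 5.2, we have $\xi_ju_1\in v+v'+\mathcal N$ for some $v\in W$ and $v'\in W'$. Then (12) gives

$$L\big((\xi_ju-v)^2\big)=L\big((\xi_ju-v)(v'+\xi_ju_2)\big)=0,$$

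which proves the claim.

The functions $\xi_j$, $j\notin I$, thus act as self-adjoint maps on $W$ modulo null polynomials. They commute by (8). Let $u$ be a common eigenvector with $L(u^2)=1$, so that $(\xi_j-\bar\xi_j)u$ is null for suitable numbers $\bar\xi_j$.

The point $(\bar x,\bar y):=(L(xu^2),L(yu^2))$ lies in $V$, and $\bar x\in P$. At this point, $g_i=0$ for $i\in I$ and $\xi_j=\bar\xi_j$ for $j\notin I$. Using (11) twice, we obtain

$$\lambda=L(fu^2)=q_I(\bar\xi)=f(\bar x)\le f^*.\qquad\square$$

The linear dependence on $r$ is necessary, already for $p=0$. We use the following result of Grigoriev (2001); see also Laurent (2003). For odd $n\ge3$, there is a linear functional $L$ on the polynomials in $x$ of degree at most $n-1$ that has $L(1)=1$, is nonnegative on squares, and vanishes on all multiples of $x_i^2-x_i$ and of $e^Tx-n/2$ within that degree.

**Proposition 5.4.** *For every odd $r\ge3$, there is a box-constrained instance with $\operatorname{rank}Q=r$ and $v_{(r-1)/2}>f^*$.*

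*Proof.* Let $n=r$ and $f=\sum_ix_i(x_i-1)-(e^Tx-n/2)^2$. Then $Q$ is nonsingular, and $f^*<0$ because $n$ is odd.

The hyperplane $e^Tx=n/2$ embeds in $V$ through $y^+=x$ and $y^-=e-x$, so Grigoriev's functional defines a functional on polynomials on $V$. It satisfies the complementarity constraints. It also satisfies $L(x_ih^2)=L((x_ih)^2)\ge0$, and likewise for $1-x_i$. Hence it is feasible at order $(r-1)/2$, and $L(f)=0$. □

## 6 Final Remarks

The KKT conditions make branching finite for nonconvex quadratic programming. We have shown that they also make semidefinite lifting finite, with worst-case order exactly $n+1$ among problems with a finite optimal value. Each ingredient is needed. No uniform order exists without the optimality conditions. No bound in terms of $n$ exists without semidefiniteness (Proposition 2.2). For other linear objectives over the same KKT set, there may be no finite order at all (Proposition 2.3).

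The exact relaxation has size exponential in $n$, and we do not claim a faster worst-case algorithm than enumeration of active sets. Two questions about the order remain open. If all products of the inequalities are imposed, Theorems 4.2 and 4.5 place the worst-case order between $\lfloor n/2\rfloor+1$ and $n+1$, and we do not know its exact value. We also do not know the best coefficient of $r$ in Theorem 5.1, which lies between $1/2$ and $3$.

## References

arXiv:2612.20930. Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy. Preprint, 2026.

M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. Preprint, 2022.

S. Burer and J. Chen. Relaxing the optimality conditions of box QP. *Computational Optimization and Applications*, 48:653–673, 2011.

S. Burer and D. Vandenbussche. Semidefinite-based branch-and-bound for nonconvex quadratic programming. Manuscript, June 2005.

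J. Demmel, J. Nie, and V. Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. *Journal of Pure and Applied Algebra*, 209:189–200, 2007.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

F. Giannessi and E. Tomasin. Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. In *Fifth Conference on Optimization Techniques, Part I*, pages 437–449. Springer, 1973.

D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

M. Hladík, M. Černý, and M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. *Optimization Letters*, 15:2331–2341, 2021.

Z. Hua and Z. Qu. On the exactness of Lasserre's relaxation for polynomial optimization with equality constraints. Preprint, 2021.

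A. Kurpisz, S. Leppänen, and M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. *Mathematics of Operations Research*, 42:135–143, 2017.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

J. B. Lasserre. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM Journal on Optimization*, 12:756–769, 2002.

M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28:871–883, 2003.

M. Laurent and L. F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. *SIAM Journal on Optimization*, 32:491–518, 2022.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

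J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Mathematical Programming*, 178:1–37, 2019.

J. Nie, J. Demmel, and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Mathematical Programming*, 106:587–606, 2006.

J. Nie, Z. Yang, and X. Zhang. A complete semidefinite algorithm for detecting copositive matrices and tensors. *SIAM Journal on Optimization*, 28:2902–2921, 2018.

A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21:255–270, 1987.

E. A. Yıldırım. Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892, 2025.
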